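# A small noise lower bound for pseudosample averaging in the damped complex exponentials approximation problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The nodes of a finite atomic measure in the open unit disc are to be estimated from $n$ moments observed in complex Gaussian white noise. We study the averaging step of Barone's $\mathsf P$-transform, in which the data are perturbed $R$ times and the Padé poles closest to a node $\xi$ are averaged. For vanishing noise and perturbations, we determine the smallest asymptotic mean squared error allowed by any choice of $R$ and of the perturbation size. If afterwards $n\to\infty$, this error is at least $1+|\xi|^2-o(1)$ times the Cramér–Rao bound, whatever the other nodes are. The estimate is uniform under a bound on the power sums of the nodes, and measures with many nodes show that the constant in this uniform estimate is best possible. The main tool is a formula of strong Szegő type for Hankel matrices with stationary Gaussian entries.

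*Key words and phrases:* complex moments; Padé poles; stochastic perturbation; Cramér–Rao bound; random Hankel determinants

## Introduction

Let $S(z)=\sum_{j=1}^p c_j\delta(z-\xi_j)$ have nonzero weights and distinct nodes with $|\xi_j|<1$. Its moments $s_k=\sum_j c_j\xi_j^k$ are observed in the form
$$\mathbf a_k=s_k+\sigma\boldsymbol\nu_k,\qquad k=0,\dots,n-1,\qquad n=2(p+d),\quad d\ge1 .$$
Here the $\boldsymbol\nu_k$ are independent standard circular complex Gaussian variables, and bold type marks what is random. The Padé poles of $a\in\mathbb C^n$ are the roots of
$$Q(z,a)=\det[a_{i+k+1}-za_{i+k}]_{0\le i,k<n/2}.$$
For small $\sigma$, $p$ of them approximate the nodes and the other $d$ are due to the noise.

The $\mathsf P$-transform of Barone [2,3] is built from pseudosamples
$$\mathbf a^{(r)}=\mathbf a+\sigma'\boldsymbol\nu^{(r)},\qquad r=1,\dots,R,$$
where the $\boldsymbol\nu^{(r)}$ are independent copies of $\boldsymbol\nu$. Nodes are then estimated by averaging poles over $r$. We fix the node $\xi=\xi_1$, let $\theta(a)$ be the Padé pole of $a$ nearest to $\xi$, and consider
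$$\hat{\boldsymbol\xi}=\frac1R\sum_{r=1}^R\theta(\mathbf a^{(r)}). \tag{1}$$
This is the averaged estimator of the last experiment in [2, Section 5], except that poles are matched to nodes by distance instead of by weight. That experiment shows a large gain over $\theta(\mathbf a)$, and [2, Theorem 6] asserts a gain for the averaged measure as $\sigma\to0$. We ask how far the error of (1) can be reduced by tuning $\sigma'$ and $R$.

Let $\sigma^2\Gamma_n$ be the Cramér–Rao bound for $\xi$. We prove that, however $\sigma'\to0$ and $R$ are chosen,
$$\liminf_{n\to\infty}\ \liminf_{\sigma\to0}\ \frac{E|\hat{\boldsymbol\xi}-\xi|^2}{\sigma^2\Gamma_n}\ \ge\ 1+|\xi|^2 . \tag{2}$$
Thus for weak damping the error is at least nearly twice the Cramér–Rao bound. The right side involves neither the weights nor the other nodes. The inequality comes from an estimate which is uniform over classes of measures, and we construct measures in these classes whose optimal error is at most $1+|\xi|^2+\varepsilon$ times the bound. We also treat stationary coloured perturbations. They do not lower the bound on average over the argument of $\xi$.

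The limits in (2) are taken in the order shown. We do not treat the estimates of the weights or the trimmed clusters of [2, Section 4]. In the extremal examples $p$ is allowed to grow, and we do not prove that optimal tuning gives equality in (2) for each fixed measure.

The Cramér–Rao bound for this model is classical [11]. Small noise variances are known for methods which first reduce the Hankel matrices to rank $p$ [1,9]. The leading error of those methods is linear in the noise. For the full pencil it is a rational function of the noise with infinite variance, so those analyses do not apply. The small noise splitting of $Q$ into a signal factor and a noise factor was studied by Gilewicz and Pindor [8]. The noise poles are studied in [4,5,6,7], mainly as regards their accumulation at the unit circle. We need a finer quantity, namely their mean Cauchy transform at an interior point, without division by their number. We know of no earlier proof of its limit, or of an efficiency bound for (1).

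Section 1 finds the optimal small noise error for fixed $n$ and relates it to this Cauchy transform. Section 2 proves the Szegő formula which evaluates the transform. Section 3 proves (2) and its coloured version, and Section 4 contains the examples.

## 1. The averaged estimator for small noise

For a sequence $x$ and a Laurent polynomial $G=\sum G_kw^k$ we write $x(G)=\sum G_kx_k$. We denote by $\mathcal P_k$ the polynomials of degree at most $k$ and by $\int_{\mathbb T}$ the mean over $|w|=1$, and we put $\|G\|^2=\int_{\mathbb T}|G|^2$. Gaussian vectors are centered, circular and nondegenerate. A *noise with spectral density $f$* is a Gaussian sequence $(\boldsymbol\eta_k)_{k\in\mathbb Z}$ with
$$E\big[\boldsymbol\eta(G_1)\overline{\boldsymbol\eta(G_2)}\big]=\int_{\mathbb T}G_1\overline{G_2}\,f .$$
Spectral densities are always smooth and positive.

Let $X$ be a function on $\mathbb C^n$ which is integrable for every Gaussian law, and let $\Sigma$ be the covariance of $\boldsymbol\eta=(\boldsymbol\eta_0,\dots,\boldsymbol\eta_{n-1})$. The *mean gradient* $\gamma_f[X]\in\mathcal P_{n-1}$ is defined by
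$$x(\gamma_f[X])=\partial_tE[X(\boldsymbol\eta+tx)]\big|_{t=0}=E[X(\boldsymbol\eta)\,\boldsymbol\eta^H\Sigma^{-1}x],\qquad x\in\mathbb C^n, \tag{3}$$
where $\partial_t$ is the Wirtinger derivative. The mean gradient is continuous in the following sense. If $f_i\to f$ uniformly and $X_i\to X$ in $L^1$ of every Gaussian law, then $\gamma_{f_i}[X_i]\to\gamma_f[X]$. Indeed the integral kernels on the right of (3) converge pointwise and are dominated by a multiple of one Gaussian density.

Introduce coordinates $t_l$ on $\mathbb C^n$ by $x_k=\sum_{l=0}^{n-1}t_le^{2\pi ikl/n}$. Call a polynomial *multi-affine* if it has degree at most one in each $t_l$. Changing one $t_l$ changes a matrix $[x(Gw^{i+k})]$ by a matrix of rank at most one. Hence its determinant is multi-affine, also after a constant matrix is added.

**Lemma 1.** *Let $\mathbf x$ be Gaussian and $0<q<2$. There is $C$ such that $E|D(\mathbf x)|^{-q}\le CM^{-q}$ for every multi-affine $D\neq0$, where $M$ is the largest modulus of its coefficients.*

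<u>proof</u>

By domination of densities and scaling we may assume that the $\mathbf t_l$ are independent and standard. In one variable,
$$E|\alpha\mathbf t+\beta|^{-q}\le C_q\max(|\alpha|,|\beta|)^{-q}.$$
Integrate the variables one at a time, keeping at each step whichever of $\alpha,\beta$ contains the chosen coefficient. $\square$

Put
$$P=\prod_{j=1}^p(w-\xi_j),\qquad P_j=\frac P{w-\xi_j},\qquad \kappa_j=c_jP_j(\xi_j)^2,\qquad \kappa=\kappa_1,$$
$$B=(w-\xi)P_1^2,\qquad A=(w-\xi)^2B,$$
so that $P^2=(w-\xi)B$. For $x\in\mathbb C^n$ define
$$H=[x(Aw^{i+k})]_{0\le i,k<d},\qquad y=[x(P^2w^i)]_{0\le i<d},\qquad F(x)=x(B)-y^TH^{-1}y. \tag{4}$$
The functionals $x(Aw^k)$, $0\le k\le 2d-2$, are linearly independent, so $\det H$ is not identically zero. By Lemma 1 and Hölder's inequality, any polynomial divided by $\det H$ is in $L^q$ for $q<2$.

**Lemma 2.** *Let $X_\tau(x)=(\theta(s+\tau x)-\xi)/\tau$. For every Gaussian law, $X_\tau\in L^2$ when $\tau>0$. As $\tau\to0$, $X_\tau\to F/\kappa$ almost everywhere and in $L^q$ for $1\le q<2$.*

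<u>proof</u>

$Q(z,a)$ is the determinant of the bilinear form $a((w-z)G_1G_2)$ on $\mathcal P_{n/2-1}$. Use the basis $P_1,\dots,P_p,P,Pw,\dots,Pw^{d-1}$. For $a=s$ the matrix is diagonal, with entries $\kappa_j(\xi_j-z)$ followed by $d$ zeros.

For $a=s+\tau x$, divide the last $d$ rows by $\tau$. The resulting determinant $\tilde Q(z,\tau,x)$ is a polynomial in all its arguments, and for $\tau>0$ it has the same roots in $z$ as $Q$. At $\tau=0$ the matrix is block triangular, so
$$\tilde Q(z,0,x)=\prod_{j=1}^p\kappa_j(\xi_j-z)\cdot\det[x((w-z)P^2w^{i+k})]_{0\le i,k<d}. \tag{5}$$
With $K=\prod_{j\ge2}\kappa_j(\xi_j-\xi)$ this gives $\partial_z\tilde Q(\xi,0,x)=-K\kappa\det H$. At $z=\xi$ the first row is also divisible by $\tau$. Hence $\tilde Q(\xi,\tau,x)=\tau N(\tau,x)$ for a polynomial $N$, and
$$N(0,x)=K\det\begin{pmatrix}x(B)&y^T\\ y&H\end{pmatrix}=K\,F(x)\det H .$$
If $\det H\ne0$, then $\xi$ is a simple root of (5), and the implicit function theorem gives $X_\tau(x)\to F(x)/\kappa$.

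The partial fraction expansion of $\partial_z\tilde Q/\tilde Q$ gives
$$|X_\tau(x)|\le\frac n2\,\frac{|N(\tau,x)|}{|\partial_z\tilde Q(\xi,\tau,x)|}.$$
The denominator is multi-affine and converges to a nonzero polynomial. By Lemma 1 and Hölder's inequality, $X_\tau$ stays bounded in every $L^q$, $q<2$, as $\tau\to0$. Convergence in these spaces follows by uniform integrability.

Finally, $|\theta(a)-\xi|^{n/2}\le|Q(\xi,a)|/|\det[a_{i+k}]|$. For $a=s+\tau\mathbf x$ the right side is integrable by Lemma 1, and $n/2\ge2$. So $X_\tau\in L^2$. $\square$

We set
$$V_n^f=\|\gamma_f[F]\|^2/|\kappa|^2,\qquad V_n=V_n^1 .$$

**Theorem 1.** *Fix $S$ and $n$. Let $\sigma'\ge0$ and $R\ge1$ be functions of $\sigma$, with $\sigma'\to0$ as $\sigma\to0$.*

*(i) Always $\liminf_{\sigma\to0}\sigma^{-2}E|\hat{\boldsymbol\xi}-\xi|^2\ge V_n$.*

*(ii) For a suitable choice of $\sigma'$ and $R$, the limit exists and equals $V_n$.*

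*(iii) Suppose instead that the independent perturbations $\boldsymbol\nu^{(r)}$ have spectral density $\varphi$, and that $\sigma^2/(\sigma^2+\sigma'^2)\to\lambda$. Then (i) holds with $V_n^f$ in place of $V_n$, where $f=\lambda+(1-\lambda)\varphi$.*

<u>proof</u>

Let $\tau^2=\sigma^2+\sigma'^2$ and $\varrho=\sigma/\tau$. Then
$$\hat{\boldsymbol\xi}-\xi=\frac\tau R\sum_r X_\tau\big(\varrho\boldsymbol\nu+\sqrt{1-\varrho^2}\,\boldsymbol\nu^{(r)}\big).$$
Each argument has spectral density $f_\varrho=\varrho^2+(1-\varrho^2)\varphi$, where $\varphi=1$ in (i). Differentiating with respect to a shift of $\boldsymbol\nu_k$, as in (3), shows that $E[(\hat{\boldsymbol\xi}-\xi)\overline{\boldsymbol\nu_k}]$ is the $k$-th coefficient of $\sigma\gamma_{f_\varrho}[X_\tau]$. By Bessel's inequality,
$$E|\hat{\boldsymbol\xi}-\xi|^2\ge\sigma^2\|\gamma_{f_\varrho}[X_\tau]\|^2 .$$
Lemma 2 and the continuity of the mean gradient prove (i) and (iii).

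For (ii), let $O_\varrho X(x)=E[X(\varrho x+\sqrt{1-\varrho^2}\,\boldsymbol\nu)]$ be the Ornstein–Uhlenbeck operator, and take norms in the standard Gaussian law. Conditioning on $\boldsymbol\nu$ gives
$$\sigma^{-2}E|\hat{\boldsymbol\xi}-\xi|^2\le\varrho^{-2}\big(\|O_\varrho X_\tau\|_{L^2}^2+R^{-1}\|X_\tau\|_{L^2}^2\big).$$
Nelson's theorem [12] gives $\|O_\varrho X\|_{L^2}\le\|X\|_{L^{3/2}}$ for $\varrho^2\le1/2$. Fix such a $\varrho$ and take $R\ge\|X_\tau\|_{L^2}^2/\tau$. By Lemma 2 the right side tends to $\varrho^{-2}\|O_\varrho F\|_{L^2}^2/|\kappa|^2$.

Let $Y_j$ be the Hermite component of degree $j$ of $O_{1/\sqrt2}F\in L^2$. Since $F(e^{i\alpha}x)=e^{i\alpha}F(x)$, we have $Y_0=0$ and $Y_1(x)=x(\gamma_1[F])/\sqrt2$. Therefore
$$\varrho^{-2}\|O_\varrho F\|_{L^2}^2=\varrho^{-2}\sum_{j\ge1}(2\varrho^2)^j\|Y_j\|_{L^2}^2\longrightarrow\|\gamma_1[F]\|^2\qquad(\varrho\to0).$$
It remains to let $\varrho\to0$ sufficiently slowly as $\sigma\to0$. $\square$

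<u>Remark 1.</u> For the lower bounds, the true node is needed only to label the estimates. Let $\theta^0(a)$ be the pole nearest to $\xi$ among the $p$ poles computed from $a_0,\dots,a_{2p-1}$. Let $\theta^1(a)$ be the root of $Q(\cdot,a)$ nearest to $\theta^0(a)$. Then
$$|\theta^1-\xi|\le|\theta-\xi|+2|\theta^0-\xi| ,$$
and the $L^q$ bound in Lemma 2 also applies to $\theta^0$, by taking $d=0$. For almost every $x$, $\theta^1$ and $\theta$ agree at $s+\tau x$ when $\tau$ is small. So (i) and (iii) hold with $\theta^1$ in place of $\theta$.

<u>Remark 2.</u> Without averaging, $\sigma^{-2}E|\theta(\mathbf a)-\xi|^2\to\infty$. By Fatou's lemma it suffices to see that $F\notin L^2$. Let $\mathsf k=(1,\xi,\dots,\xi^{d-1})^T$. Given $H$ and $x(B)$, $F$ is a quadratic polynomial in $x(P^2)$ with leading coefficient $-\mathsf k^TH^{-1}\mathsf k$. Hence $E|F|^2\ge c\,E|\mathsf k^T\mathbf H^{-1}\mathsf k|^2$ with $c>0$. This is infinite, because adding $t\,\mathsf k\mathsf k^T$ to $H$ adds $t$ to $1/(\mathsf k^TH^{-1}\mathsf k)$.

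We now extract one derivative of $\gamma_f[F]/B$ at $\xi$. If $\boldsymbol\eta$ has spectral density $f$, then $\mathbf b_k=\boldsymbol\eta(Aw^k)$ has spectral density $\omega=|A|^2f$, and $\mathbf H=[\mathbf b_{i+j}]$. Define
$$T_k=E\,\mathrm{tr}\big(\mathbf H^{-1}[\mathbf b_{i+j-k}]_{0\le i,j<d}\big),\qquad k\in\mathbb Z. \tag{6}$$

**Lemma 3.** *We have $\gamma_f[F]=Bg$, where $g\in\mathcal P_{2d}$ satisfies*
$$g(\xi)=1,\qquad g'(\xi)=-2\sum_{k\ge1}\xi^{k-1}T_k .$$

<u>proof</u>

Let $\boldsymbol\rho(w)=\sum_i(\mathbf H^{-1}\mathbf y)_iw^i$. If $x$ vanishes on $A\mathcal P_{2d-2}$, replacing $\boldsymbol\eta$ by $\boldsymbol\eta+tx$ does not change $\mathbf H$. So $F(\boldsymbol\eta+tx)$ is a quadratic polynomial in $t$ with integrable coefficients, and its linear coefficient is $x(B-2P^2\boldsymbol\rho)$. By (3),
$$\gamma_f[F]-B+2P^2E\boldsymbol\rho\in A\mathcal P_{2d-2}.$$
Thus $\gamma_f[F]=Bg$ with $g(\xi)=1$ and $g'(\xi)=-2E\boldsymbol\rho(\xi)$.

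Let $\mathbf H'=[\boldsymbol\eta(P^2w^{i+j})]$. Its $j$-th column is $\xi^j\mathbf y$ plus $\mathbf H$ times the coefficient vector of $(w^j-\xi^j)/(w-\xi)$. This polynomial has degree less than $j$, so $\mathrm{tr}(\mathbf H^{-1}\mathbf H')=\boldsymbol\rho(\xi)$. Now insert $P^2=A\sum_{k\ge1}\xi^{k-1}w^{-k}$. Termwise expectation is allowed because, by Hölder's inequality, the traces in (6) are bounded in $L^1$ uniformly in $k$. $\square$

By (5), the limiting noise poles $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_d$ are the roots of $\det(\mathbf H-(z-\xi)\mathbf H')$. Hence $g'(\xi)=2E\sum_i(\xi-\boldsymbol\zeta_i)^{-1}$ is twice their mean Cauchy transform at the node.

## 2. A Szegő formula for random Hankel matrices

In this section $\mathbf b$ is any noise with spectral density $\omega=\exp\sum_{j\in\mathbb Z}l_jw^j$, and $T_k$ is given by (6). Constants $C$ depend only on an upper bound $L$ for $\sum_j|j|^3|l_j|$. Since $T_k$ is unchanged by scaling $\mathbf b$, we assume $l_0=0$, so that $e^{-L}\le\omega\le e^L$. We write $\langle G_1,G_2\rangle=\int_{\mathbb T}G_1\overline{G_2}\,\omega$.

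The adjugate of a singular Hankel matrix is symmetric and has rank at most one. It therefore equals $vv^T$, with $v$ determined up to sign. We identify $v$ with the polynomial $\sum_{i<d}v_iw^i$. The next lemma, a formula of Kac–Rice type, turns expectations into integrals over the singular matrices.

**Lemma 4.** *There is a positive measure $\mu$ on the singular $d\times d$ Hankel matrices such that, for every Laurent polynomial $G$,*
$$E\big[\mathbf b(G)(\mathbf H^{-1})_{ij}\big]=\int v_iv_j\langle G,v^2\rangle\,d\mu. \tag{7}$$
*Moreover*
$$\int\langle v^2,v^2\rangle\,d\mu=d,\qquad \int|v_j|^4\,d\mu\le C(j+1). \tag{8}$$

<u>proof</u>

Let $\phi_0,\dots,\phi_{2d-2}$ be an orthonormal basis of $\mathcal P_{2d-2}$ for $\langle\cdot,\cdot\rangle$. In this proof the coordinates are $t_k=b(\phi_k)$, which are independent standard Gaussians. Let $D=\det H$. On $\{D=0\}$ we have
$$\partial_kD=\langle v^2,\phi_k\rangle,\qquad |\nabla D|^2=\langle v^2,v^2\rangle .$$
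On the part of $\{D=0\}$ where $\nabla D\ne0$, let $\mu$ be surface measure multiplied by $\pi^{2-2d}e^{-|t|^2}|\nabla D|^{-2}$. This does not depend on the orthonormal basis.

$D$ is square-free, since it is multi-affine in suitable linear coordinates. So its zeros on almost every line parallel to the $t_k$ axis are simple. The projection of $\{D=0\}$ along this axis has real Jacobian $|\partial_kD|^2/|\nabla D|^2$. The area formula gives, for $\Phi\ge0$ or when either side converges absolutely,
$$E\sum_{t_k:\,D=0}\Phi\,e^{-|t_k|^2}=\int\Phi\,|\partial_kD|^2\,d\mu, \tag{9}$$
where the expectation is over the other coordinates. Taking $\Phi=1$ shows that $\int\langle v^2,v^2\rangle\,d\mu<\infty$. Since $|v_iv_j|\le\|v\|^2\le\|v^2\|$, the integrals in (7) converge absolutely.

For a standard Gaussian $\mathbf t$, averaging over circles gives $E[\mathbf t/(\mathbf t-\alpha)]=e^{-|\alpha|^2}$ and $E[\mathbf t^m]=0$ for $m\ge1$. As a function of $t_k$, the entry $(H^{-1})_{ij}$ is rational, with simple poles and residues $v_iv_j/\partial_kD$. Partial fractions and (9) give
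$$E[\mathbf t_k(\mathbf H^{-1})_{ij}]=\int v_iv_j\,\overline{\partial_kD}\,d\mu .$$
This is (7) for $G=\phi_k$. If $G$ is orthogonal to $\mathcal P_{2d-2}$, then $\mathbf b(G)$ is independent of $\mathbf H$ and both sides of (7) vanish. So (7) holds by linearity. Applying it to $\mathrm{tr}(\mathbf H^{-1}\mathbf H)=d$ gives the first part of (8).

For $|z|<1$, choose $\phi_0$ to be the normalized reproducing kernel of $\mathcal P_{2d-2}$ at $z$. Then $\langle G,\phi_0\rangle=G(z)/\sqrt{K_z}$ on this space, with $K_z\le e^L/(1-|z|^2)$. Changing $t_0$ changes $H$ by a multiple of the rank one matrix $[z^{i+j}]$. So $D$ has at most one zero on almost every such line, and (9) with $\Phi=1$ gives
$$\int|v(z)|^4\,d\mu\le K_z .$$
Cauchy's formula on $|z|=1-1/(j+2)$ and Jensen's inequality yield the second part of (8). $\square$

**Theorem 2.** *For all $d\ge1$ and $k\ge1$,*
$$(2d-2+k)\,T_k=\sum_{j\in\mathbb Z}j\,l_j\,T_{k-j}+4\varepsilon_k, \tag{10}$$
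*where $T_0=d$, $|T_j|\le d$, $\varepsilon_1=0$ and $|\varepsilon_k|\le Ck^{9/4}d^{3/4}$. Moreover*
$$\Big|T_k-\frac k2\,l_k\Big|\le C\,k^{9/4}d^{-1/4}. \tag{11}$$

<u>proof</u>

By (7), $T_k=\int\langle w^{-k}v^2,v^2\rangle\,d\mu$ for every $k\in\mathbb Z$. Hence $T_{-k}=\overline{T_k}$ and $|T_k|\le T_0=d$.

For $0\le j<d$ and $m\in\mathbb Z$ put
$$\beta_{j,m}=E\sum_i(\mathbf H^{-1})_{ji}\,\mathbf b_{i+m}=\int v_j\langle w^mv,v^2\rangle\,d\mu .$$
These numbers have three properties.

(a) If $0\le m<d$, then $\beta_{j,m}=\delta_{jm}$, because $(\mathbf b_{i+m})_i$ is a column of $\mathbf H$.

(b) We have $\beta_{j,m}=\overline{\beta_{d-1-j,\,d-1-m}}$, because $(\overline{\mathbf b_{2d-2-k}})_k$ has the same law as $(\mathbf b_k)_k$.

(c) We have $|\beta_{j,m}|\le C(j+1)^{1/4}d^{3/4}$. Indeed
$$|\langle w^mv,v^2\rangle|\le\int_{\mathbb T}|v|^3\omega\le C\langle v^2,v^2\rangle^{3/4},$$
and we apply Hölder's inequality in $\mu$ together with (8).

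Now $T_k=\sum_j\beta_{j,j-k}$, and for $k\ge1$ we define $\varepsilon_k=\sum_j j\,\beta_{j,j-k}$. By (a), only the terms with $j<k$ contribute to these sums. So $\varepsilon_1=0$ and, by (c),
$$|T_{\pm k}|\le Ck^{5/4}d^{3/4},\qquad|\varepsilon_k|\le Ck^{9/4}d^{3/4}\qquad(k\ge1). \tag{12}$$

Let $\mathcal D=-i\,\partial/\partial\alpha$, where $w=e^{i\alpha}$, so that $\mathcal Dw^j=jw^j$. The mean over the circle of $\mathcal D(w^{-k}v^2\overline{v^2}\omega)$ is zero. Expanding the derivative gives
$$k\langle w^{-k}v^2,v^2\rangle+\overline{\langle w^k\mathcal D(v^2),v^2\rangle}=\langle w^{-k}\mathcal D(v^2),v^2\rangle+\sum_j j\,l_j\langle w^{j-k}v^2,v^2\rangle. \tag{13}$$
For fixed $d$ and $k$, all terms are dominated by a multiple of $\langle v^2,v^2\rangle$, so we may integrate in $\mu$. Since $\mathcal D(v^2)=2v\sum_jjv_jw^j$,
$$\int\langle w^{-k}\mathcal D(v^2),v^2\rangle\,d\mu=2\varepsilon_k .$$
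In the same way, using (b),
$$\int\langle w^{k}\mathcal D(v^2),v^2\rangle\,d\mu=(2d-2)T_{-k}-2\sum_j(d-1-j)\beta_{j,j+k}=(2d-2)\overline{T_k}-2\overline{\varepsilon_k}.$$
Substitution in (13) proves (10).

The term $j=k$ of the sum in (10) is $d\,k\,l_k$. By (12) and the bound on $\sum|j|^3|l_j|$, the other terms on the right of (10) add up to at most $Ck^{9/4}d^{3/4}$ in modulus. Finally, $2d-2+k\ge d$ and
$$\Big|\frac d{2d-2+k}-\frac12\Big|\le\frac kd .$$
This proves (11). $\square$

<u>Remark 3.</u> The limit $kl_k/2$ is the one which the strong Szegő theorem gives for the corresponding trace of the deterministic Toeplitz matrix with symbol $\sqrt\omega$. Identity (10) is a loop equation. Small deformations of the circle were used by Johansson [10] to prove the classical theorem, where the determinant is the integral of a positive density. Here that density is complex, and positivity is supplied by $\mu$.

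## 3. Comparison with the Cramér–Rao bound

Let $J$ be the complex Jacobian of $(s_0,\dots,s_{n-1})$ with respect to the $2p$ parameters $c_j,\xi_j$. The Cramér–Rao bound for $\xi$ is $\sigma^2\Gamma_n$, where $\Gamma_n$ is the diagonal entry of $(J^HJ)^{-1}$ belonging to $\xi$; see e.g. [11].

This entry is the squared norm of a row of the pseudoinverse of $J$. So it is the minimum of $\|G\|^2$ over $G\in\mathcal P_{n-1}$ with $G(\xi_j)=0$ and $c_jG'(\xi_j)=\delta_{j1}$ for all $j$. Equivalently,
$$\Gamma_n=|\kappa|^{-2}\min\{\|Bg\|^2:\ g\in\mathcal P_{2d},\ g(\xi)=1\}. \tag{14}$$
By Lemma 3, averaging selects one competitor $g$ in (14). We show that its derivative at $\xi$ keeps it away from the minimizer. Put
$$\Lambda(S)=\sum_{k\ge1}k^2\Big|\sum_{j=1}^p\xi_j^k\Big|<\infty,\qquad \psi_f(z)=\sum_{k\ge1}k\,z^{k-1}\int_{\mathbb T}w^{-k}\log f .$$

**Theorem 3.** *For every $d\ge1$,*
$$\frac{V_n^f}{\Gamma_n}\ \ge\ 1+\big|\bar\xi-(1-|\xi|^2)\psi_f(\xi)\big|^2-C\,d^{-1/4},$$
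*where $C$ depends only on $|\xi|$, on $f$ and on an upper bound for $\Lambda(S)$. In particular*
$$V_n/\Gamma_n\ \ge\ 1+|\xi|^2-Cd^{-1/4}.$$

<u>proof</u>

The functions
$$\frac{\sqrt{1-|\xi|^2}}{1-\bar\xi w},\qquad \frac{\sqrt{1-|\xi|^2}\,(w-\xi)}{(1-\bar\xi w)^2}$$
are orthonormal. Bessel's inequality and Cauchy's formula give, for every polynomial $G$ with $G(\xi)=1$,
$$\|G\|^2\ge(1-|\xi|^2)\Big(1+\big|(1-|\xi|^2)G'(\xi)-\bar\xi\big|^2\Big). \tag{15}$$
Define
$$\tilde B=(1-\bar\xi w)\prod_{j\ge2}(1-\bar\xi_jw)^2,\qquad\Gamma_\infty=\frac{(1-|\xi|^2)\,|\tilde B(\xi)|^2}{|\kappa|^2}.$$
On the circle $|\tilde B|=|B|$. Applying (15) to $\tilde Bg/\tilde B(\xi)$, for each competitor $g$ in (14), shows that $\Gamma_n\ge\Gamma_\infty$.

For a bound in the other direction, note that $\log\tilde B$ and its derivative are bounded on the closed disc in terms of $|\xi|$ and $\Lambda(S)$. The function
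$$g_\infty(w)=\frac{(1-|\xi|^2)\tilde B(\xi)}{(1-\bar\xi w)\tilde B(w)}$$
therefore satisfies $\|g_\infty'\|\le C$. It also satisfies $g_\infty(\xi)=1$ and $\|Bg_\infty\|^2=|\kappa|^2\Gamma_\infty$. Its Taylor polynomial of degree $2d$ differs from it by at most $C/d$, both in norm and at $\xi$. Normalizing this polynomial at $\xi$, we obtain for $d\ge C$
$$\Gamma_n\le(1+C/d)\,\Gamma_\infty. \tag{16}$$

Now let $g$ be the polynomial of Lemma 3, and apply Theorem 2 to
$$\omega=|A|^2f=|(1-\bar\xi w)^2\tilde B|^2f .$$
For $k\ge1$,
$$l_k=-\frac1k\Big(\bar\xi^k+2\sum_j\bar\xi_j^k\Big)+\int_{\mathbb T}w^{-k}\log f ,$$
so $L$ is bounded in terms of $|\xi|$, $\Lambda(S)$ and $f$. Lemma 3 and (11) give
$$g'(\xi)=-\sum_{k\ge1}k\,l_k\,\xi^{k-1}+O(d^{-1/4})=\frac{2\bar\xi}{1-|\xi|^2}-\frac{\tilde B'(\xi)}{\tilde B(\xi)}-\psi_f(\xi)+O(d^{-1/4}).$$
For $G=\tilde Bg/\tilde B(\xi)$ the contribution of the other nodes cancels:
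$$(1-|\xi|^2)G'(\xi)-\bar\xi=\bar\xi-(1-|\xi|^2)\psi_f(\xi)+O(d^{-1/4}).$$
Since $V_n^f/\Gamma_\infty=\|G\|^2/(1-|\xi|^2)$, the claim follows from (15) and (16). Small values of $d$ are covered by enlarging $C$. $\square$

**Corollary.** *Inequality (2) holds for every $S$ with nodes in the open unit disc and every choice of $\sigma'\to0$ and $R$. For coloured perturbations as in Theorem 1(iii), with $\varphi$ and $\lambda$ fixed, it holds with right side*
$$1+\big|\bar\xi-(1-|\xi|^2)\psi_f(\xi)\big|^2 .$$
*The mean of this expression over any circle $|\xi|=r<1$ is at least $1+r^2$.*

<u>proof</u>

Combine Theorems 1 and 3. For the last statement expand the square. The cross term has mean zero because $\xi\psi_f(\xi)$ is analytic and vanishes at the origin. $\square$

## 4. Examples

We first show that the constant in Theorem 3 cannot be increased for white perturbations. Fix $|\xi|<1$ and $\Lambda_0\ge\sum_{k\ge1}k^2|\xi|^k$. Let $\mathcal S$ be the class of measures, with any number $p$ of nodes in the open disc, such that $\xi_1=\xi$ and $\Lambda(S)\le\Lambda_0$. It contains the measures whose only node is $\xi$.

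**Theorem 4.** *There is $C=C(|\xi|,\Lambda_0)$ such that for every $d\ge1$, with $n=2(p+d)$,*
$$1+|\xi|^2-Cd^{-1/4}\ \le\ \inf_{S\in\mathcal S}\frac{V_n}{\Gamma_n}\ \le\ 1+|\xi|^2 .$$

<u>proof</u>

The first inequality is Theorem 3. For the second, fix $d$. By (4), $F(x)=F_0(u)$, where $u_k=x(Bw^k)$ for $0\le k\le2d$, and the function $F_0$ depends only on $\xi$ and $d$. By (3), the polynomial $g$ of Lemma 3, with $f=1$, is the mean gradient of $F_0$ for the spectral density $|B|^2$.

We claim that the mean gradient of $F_0$ for the density $|w-\xi|^{-4}$ is the constant $1$. For this density the sequence $\mathbf b_k=\mathbf u((w-\xi)^2w^k)$, $k\in\mathbb Z$, is white. We have
$$F_0(\mathbf u)=\mathbf u_0-\sum_{l,m\ge1}\xi^{l+m-2}\,\mathbf W_{lm},\qquad\mathbf W_{lm}=\sum_{i,j}\mathbf b_{i-l}(\mathbf H^{-1})_{ij}\mathbf b_{j-m},$$
and the series converges in $L^{3/2}$.

The substitution $\mathbf b_k\mapsto e^{ik\alpha}\mathbf b_k$ preserves the law and multiplies $\mathbf W_{lm}$ by $e^{-i(l+m)\alpha}$. Hence $E[\mathbf W_{lm}\overline{\mathbf b_k}]=0$ unless $k=-l-m$. In that case the expectation also vanishes, because $\mathbf W_{lm}$ does not involve $\mathbf b_{-l-m}$. Each $\mathbf u_k$ is a series in the $\mathbf b_j$ with summable coefficients, so $E[\mathbf W_{lm}\overline{\mathbf u_k}]=0$. By (3) only the term $\mathbf u_0$ contributes to the mean gradient, which proves the claim.

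We now choose the other nodes so that $|B|^2$ approaches this density. If $\xi=0$, the choice $p=1$ gives it exactly. Otherwise fix $1<r<1/|\xi|$. Take polynomials with value $1$ at the origin which converge to $(1-\bar\xi w)^{-3/2}$ uniformly on $|w|\le r$. After a small perturbation, their zeros are simple and different from $1/\bar\xi$. Eventually they have no zeros in $|w|\le r$. They can then be written as
$$\prod_{j=2}^p(1-\bar\xi_jw),$$
with distinct nodes $\xi_j\ne\xi$ of modulus less than $1/r$. The nonzero weights are arbitrary.

The logarithms of these polynomials also converge uniformly on $|w|\le r$. By Cauchy's estimates, $\sum_{j\ge1}\xi_j^k\to-\frac12\xi^k$ and
$$\Lambda(S)\to\tfrac12\sum_{k\ge1} k^2|\xi|^k<\Lambda_0 .$$
So these measures eventually belong to $\mathcal S$. Moreover $\tilde B\to(1-\bar\xi w)^{-2}$ uniformly on the closed disc. By the claim and the continuity of the mean gradient, $g\to1$. Therefore
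$$\frac{V_n}{\Gamma_n}\le\frac{V_n}{\Gamma_\infty}=\frac{\|\tilde Bg\|^2}{(1-|\xi|^2)|\tilde B(\xi)|^2}\longrightarrow(1-|\xi|^2)^3\sum_{k\ge0}(k+1)^2|\xi|^{2k}=1+|\xi|^2.\qquad\square$$

For a single exponential, the identity (10) gives the loss at every finite $n$, to leading order in $\xi$.

**Theorem 5.** *Let $p=1$ and fix an even $n\ge4$. As $\xi\to0$,*
$$\frac{V_n}{\Gamma_n}=1+\Big(\frac n{n-3}\Big)^2|\xi|^2+o(|\xi|^2).$$

<u>proof</u>

Here $B=w-\xi$ and $n=2d+2$. Let $g^*$ be the minimizer in (14). Then $Bg^*$ is orthogonal to $B(w-\xi)\mathcal P_{2d-1}$, so
$$\frac{V_n}{\Gamma_n}=1+\frac{\|B(g-g^*)\|^2}{\|Bg^*\|^2}.$$

In the coordinates $x((w-\xi)^k)$ the function $F$ does not depend on $\xi$, while the covariance of the noise is a polynomial in $\xi,\bar\xi$. So the coefficients $g_k$ of $g$ are smooth functions of $\xi$, and the same is true for $g^*$. Rotating the plane gives $g_k(e^{i\alpha}\xi)=e^{-ik\alpha}g_k(\xi)$, and likewise for $g^*$. Hence $g_k$ and $g_k^*$ are $O(|\xi|^k)$. The normalization at $\xi$ then shows that $g_0$ and $g^*_0$ are $1+O(|\xi|^2)$.

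Orthogonality of $Bg^*$ to $B(w-\xi)$ gives $g_1^*=2\bar\xi+O(|\xi|^2)$.

For $g$ we use Theorem 2 with $\omega=|w-\xi|^6$, so that $l_k=-3\bar\xi^k/k$ for $k\ge1$. The number $T_2$ is continuous in $\xi$, and it vanishes at $\xi=0$ by rotation invariance. Thus (10) with $k=1$ gives
$$(2d-1)T_1=-3d\,\bar\xi+o(|\xi|).$$
By Lemma 3, $g_1=6d\,\bar\xi/(2d-1)+o(|\xi|)$. Consequently
$$g-g^*=\frac{2d+2}{2d-1}\,\bar\xi\,w+o(|\xi|).$$
Since $\|Bg^*\|\to1$ and $(2d+2)/(2d-1)=n/(n-3)$, the result follows. $\square$

The coefficient of $|\xi|^2$ decreases from $16$ at $n=4$ to the value $1$ which appears in (2).

Finally, the test model of [2, Section 5] has nodes of moduli $e^{-0.1}$, $e^{-0.05}$, $e^{-0.0001}$ (twice) and $e^{-0.3}$. The corresponding factors in (2) are approximately $1.82$, $1.90$, $2.00$ and $1.55$. These are limiting bounds, not predictions for the values $n=80$, $\sigma=0.2$ used there.
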